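# On the complexity of balanced clusterings: Finding a centroidal power diagram is PLS-complete in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brieden and Gritzmann characterized strongly feasible centroidal power diagrams through the local maxima of an ellipsoidal function over the gravity polytope. We show that this characterization cannot be turned into a polynomial-time algorithm unless every problem in PLS has one. Finding any clustering with prescribed cluster sizes that admits a centroidal power diagram is PLS-complete, even for unweighted points in the plane and clusters of equal size. Here the number of clusters is part of the input and coordinates are given in binary. The same holds for finding any fixed point of the balanced $k$-means method. In contrast, these tasks take polynomial time on the line, for a fixed number of clusters in fixed dimension, and for coordinates given in unary.

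**Key words.** balanced clustering, centroidal power diagram, gravity polytope, $k$-means, local search, PLS

**AMS subject classifications.** 68Q17, 68U05, 90C26, 90C27, 91C20

## 1. Introduction

A centroidal power diagram places the clusters of a point set in convex cells whose sites are the centers of gravity of the clusters. Such diagrams, with prescribed cluster sizes, are used in electoral districting [7] and computer graphics [3]. Extending the theory of least-squares assignments [2], Brieden and Gritzmann [6] showed that the strongly feasible ones correspond to the local maxima of a convex quadratic function over the gravity polytope.

In practice they are computed by alternating between an optimal balanced assignment and an update of the sites. For $m$ points and $k$ clusters in $\mathbb R^d$, this takes at most $m^{O(dk)}$ rounds [4]. Since only a local maximum is required, one may hope for some method that is polynomial in $k$, at least in the plane. We prove that the planar problem is as hard as any polynomial local search problem. Neither weights nor unequal cluster sizes are needed.

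Several lower bounds are known for $k$-means without size constraints. Global optimization is NP-hard in the plane [14]. Lloyd's method can take exponentially many steps in the plane [19], and predicting its result is PSPACE-hard [16]. These results do not concern finding an arbitrary local optimum, whose complexity is recorded as open in [4]. PLS-completeness has since been proved for single swaps of discrete centers [5] and, closest to our result, for the Hartigan–Wong method [15]. In both cases the dimension grows with the input, and a move is judged by its full effect on the objective. A centroidal power diagram only has to satisfy a first-order condition. Hardness results for general quadratic programs [1], [8] use objectives and feasible regions that planar clustering does not directly provide.

Our reduction has to overcome three obstacles. Unit weights allow only polynomial precision at each geometric scale. Convexity of the objective creates unwanted local maxima. Finally, exchanges of points that cross in the plane interfere with each other.

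Section 2 fixes the notation and states the results. Section 3 deals with the first two obstacles, and section 4 with the third. Section 5 converts the resulting networks into weighted point sets. Section 6 removes the weights and completes the proofs, and section 7 contains final remarks.

## 2. Basic notation and main results

### 2.1. Clusterings and power diagrams

Let $X=\{x_1,\dots,x_m\}\subset\mathbb R^d$ consist of $m=k\kappa$ different points. An *equipartition* is a partition of $X$ into clusters $C_1,\dots,C_k$ of size $\kappa$. Their centers of gravity are denoted by $c_1,\dots,c_k$. The *gravity polytope* $Q$ is the convex hull of the vectors $(c_1,\dots,c_k)$ of all equipartitions. The ellipsoidal function of [6] is
$$\varphi(c_1,\dots,c_k)=\kappa\sum_i\|c_i\|^2,$$
where $\|\cdot\|$ is the Euclidean norm.

An equipartition *admits a centroidal power diagram* if its centers are different and there are reals $\sigma_1,\dots,\sigma_k$ with
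$$\|x-c_i\|^2-\sigma_i\le\|x-c_l\|^2-\sigma_l\qquad(x\in C_i,\ l\ne i).\tag{2.1}$$
The diagram is *strictly feasible* if all these inequalities are strict. By [6, Theorem 2.4], an equipartition admits a strictly feasible centroidal power diagram if and only if its vector of centers is a vertex of $Q$ and a local maximizer of $\varphi$ over $Q$.

As an intermediate step we use points $x_j$, not necessarily different, with positive integer weights $\omega_j$ of sum $k\kappa$. A *plan* is a nonnegative integer matrix $\Xi=(\xi_{i,j})$ with $k$ rows, row sums $\kappa$, and column sums $\omega_j$. Its centers are $c_i=\kappa^{-1}\sum_j\xi_{i,j}x_j$. It is *acyclic* if the bipartite graph of its nonzero entries is a forest. It is *stable* if
$$\sum_{i,j}(\xi'_{i,j}-\xi_{i,j})\,c_i^Tx_j\le0\qquad\text{for all plans }\Xi'.\tag{2.2}$$
Equivalently, $\Xi$ minimizes $\sum_{i,j}\xi'_{i,j}\|x_j-c_i\|^2$ among all plans $\Xi'$.

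Equipartitions are the plans for unit weights, and the stable ones are the fixed points of the balanced $k$-means method. Summing (2.1) over the points shows that (2.1) implies stability.

### 2.2. Local search

A search problem *reduces* to another if its instances can be mapped, in polynomial time, to instances of the other, so that every solution of the image yields a solution of the original in polynomial time. The class PLS [11] consists of the local search problems in which an initial solution, objective values, and a better neighbor (if one exists) can be computed in polynomial time. We call a search problem *PLS-complete* if it reduces to a problem in PLS and all problems in PLS reduce to it.

In *Local Max-Cut*, one is given a graph with nonnegative integer edge weights and seeks a cut whose value cannot be increased by moving one vertex. This problem is PLS-complete [17].

### 2.3. Main results

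**Theorem 2.1.** *Fix $d\ge2$. Given $m$ different points of $\mathbb Z^d$ in binary and a divisor $k$ of $m$, each of the following tasks is PLS-complete:*

(a) *find a stable equipartition;*

(b) *find an equipartition that admits a centroidal power diagram;*

(c) *find an equipartition that admits a strictly feasible centroidal power diagram.*

*For every fixed $\epsilon>0$, this remains true for instances with $k\le m^\epsilon$.*

**Corollary 2.2.** *For the same inputs, finding a local maximizer of $\varphi$ over $Q$ is PLS-complete.*

Every solution of (c) solves (b), and every solution of (b) solves (a). The following simple complement shows that the assumptions of the theorem are needed.

**Proposition 2.3.** *Task* (c) *can be solved in polynomial time if $d=1$, if $d$ and $k$ are fixed, or if the coordinates are given in unary.*

The proofs are completed in section 6.

## 3. Graded quadratic functions

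We first construct a hard problem in which each variable only sees coefficients of comparable size. Let
$$F(s)=b^Ts+\tfrac12s^TAs,$$
where $A$ is a symmetric $n\times n$ matrix with zero diagonal. The *field* of the variable $s_a$ is $F_a(s)=b_a+(As)_a$. A point $s\in\{0,1\}^n$ is a *local maximum* if $s_a=1$ whenever $F_a(s)>0$, and $s_a=0$ whenever $F_a(s)<0$.

Let $\Lambda\ge4$ be a perfect square. We call $F$ *$\Lambda$-graded* if it is given with levels $\ell(a)\in\mathbb N_0$ and colors $\chi(a)\in\{1,\dots,15\}$ such that, with $W_a=\Lambda^{\ell(a)}$, the following hold.

* **(G1)** The numbers $b_a$ and $A_{a,a'}$ are integer multiples of $W_a$, and $|b_a|+\sum_{a'}|A_{a,a'}|\le\Lambda^5W_a$.
* **(G2)** If $A_{a,a'}\ne0$, then $|\ell(a)-\ell(a')|\le4$ and $\chi(a)\ne\chi(a')$.
* **(G3)** All levels from $0$ to the highest contain the same number of variables.

**Lemma 3.1.** *Local Max-Cut reduces to finding a local maximum of a $\Lambda$-graded function, with $\Lambda$ polynomially bounded in the size of the input.*

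Evaluating a circuit by geometrically decreasing weights is a standard device [13], [17]; see also [18] for a related hardness result that tolerates imprecise moves. Here the output of the circuit must also travel back to the high levels, a few levels at a time. We achieve this by passing on a certificate.

*Proof. Certificates.* Let all cut values be less than $2^q$. By the usual encoding of circuits, there is a CNF formula of polynomial size, with at most three literals per clause, whose variables describe a cut, the $q$ binary digits $T^{(l)}$ of a number $T$, and auxiliary values. A cut and a number $T$ extend to a satisfying assignment if and only if the cut has value at least $T$. The extension can be computed in polynomial time.

Let $\Gamma$ be the standard graph of this formula [9]. It has two adjacent vertices for the literals of each variable. For each clause it has a clique with one vertex per literal, and this vertex is joined to the vertex of the complementary literal. Thus $\Gamma$ is $5$-colorable and is covered by $g$ cliques, where $g$ counts variables and clauses. For $u\in\{0,1\}^{V(\Gamma)}$ set
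$$\operatorname{con}(u,T)=\sum_{\{i,i'\}\in E(\Gamma)}u_iu_{i'}+\sum_l\big(u_{l+}(1-T^{(l)})+u_{l-}T^{(l)}\big),$$
where $l+$ and $l-$ are the literal vertices of the $l$th digit. Call $u$ a *$T$-certificate* if $\operatorname{con}(u,T)=0$ and $\sum_iu_i=g$. A $T$-certificate yields a cut of value at least $T$, and conversely, in polynomial time.

*The circuit.* Consider the following computation on bits $p_0,\dots,p_{q-1}$ and $q$ associated vectors in $\{0,1\}^{V(\Gamma)}$. Put $T=\sum_j2^jp_j$. If $T=0$, the *current cut* is some fixed cut. Otherwise take the least $j$ with $p_j=1$. If the $j$th vector is a $T$-certificate, the current cut is the cut it encodes. If the current cut is defined and can be improved by moving a vertex, output a $(T+1)$-certificate. In all other cases output $0$.

We realize this by a layered circuit of NAND gates of polynomial size and some depth $D$.

*The function.* We build $F$ as a sum of terms. A term *at level $r$* is multiplied by $\Lambda^r$.

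For $j=0,\dots,q-1$ we introduce a *chain* of stages $r=0,\dots,r_j$, where $r_j=D+2+5j$. Stage $r$ consists of a vector $u^r\in\{0,1\}^{V(\Gamma)}$ and a flag $z^r$; we suppress the index $j$. The flag of the top stage is called $p_j$.

A *gate at level $r$* is a variable $v$ with the term $v(2v'-1)$ or $v(3-2v'-2v'')$ at level $r$. These represent a copy of $v'$ and the NAND of $v',v''$, respectively. Each variable of the top stage of chain $j$ is copied successively by gates at the levels $r_j-1,\dots,1$. The circuit occupies the levels $D,\dots,1$ and reads the copies of the top stages at level $D+1$.

For every chain let $u^{-1}$ be the output of the circuit, and let $z^{-1}=1$. Put $T_j=2^j+\sum_{l>j}2^lp_l$. Stage $r$ of chain $j$ contributes
$$\begin{aligned}
&\textstyle\sum_iu_i^r\,(2u_i^{r-1}+2z^{r-1}-3)&&\text{at level }r,\\
&z^r\big(2\textstyle\sum_iu^r_i-2g+1\big)&&\text{at level }r+2,\\
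&-\operatorname{con}(u^r,T_j)&&\text{at level }r+3.
\end{aligned}$$
In the last term, each digit $p_l$ of $T_j$ is represented by its copy at level $r+4$. This copy exists because $r+4<r_l$.

Let $\Lambda$ be the least square that exceeds the sum of the absolute values of all coefficients in all terms, taken before multiplication by powers of $\Lambda$. Then the sign of a field is decided by the highest level that contributes a nonzero amount to it.

Define $\ell(a)$ as the lowest level of a term containing $s_a$. All terms containing $s_a$ have level at most $\ell(a)+4$. This gives (G1) and the first part of (G2). Six colors suffice for the even stages and six for the odd stages. Three more suffice for the gates, since each has at most two inputs. Adding variables that occur in no term gives (G3).

*Local maxima.* Fix a local maximum. The highest term containing a gate is its own, and it contributes an odd number to the field. Hence all gates have their intended values.

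If $u_i^r=1$ occurred in a positive summand of $\operatorname{con}(u^r,T_j)$, its field would be negative. Hence $\operatorname{con}(u^r,T_j)=0$. The term at level $r+2$ now shows that
$$z^r=1\iff u^r\text{ is a }T_j\text{-certificate}.\tag{3.1}$$
If $T>0$, the least $j$ with $p_j=1$ has $T_j=T$. So the current cut is always defined and has value at least $T$.

Suppose that it can be improved. Then $T+1<2^q$, and the least $j$ with $p_j=0$ has $T_j=T+1$. In chain $j$, let $t\ge-1$ be the largest index with $z^t=1$. Then $t<r_j$, and $u^t$ is a $T_j$-certificate, also when $t=-1$.

For $r\ge t+2$ we have $u^r=0$, by downward induction. Indeed, the contribution to the field of $u_i^r$ is nonpositive at level $r+3$, zero at levels $r+2$ and $r+1$, and negative at level $r$.

For $r=t+1$, the levels $r+2$ and $r+1$ again contribute zero, and level $r$ contributes $2u_i^t-1$. Thus $u^{t+1}\le u^t$. It follows that level $r+3$ contributes zero whenever $u_i^t=1$, and so $u^{t+1}=u^t$. By (3.1), $z^{t+1}=1$, a contradiction. Hence the current cut solves Local Max-Cut. ∎

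In our planar construction, a discrete variable can interact with only one other variable, and that variable is continuous. We therefore rewrite a graded function in this form. Let $R$ be a large integer, and set
$$W=\operatorname{diag}(W_a),\quad K=2\Lambda^5,\quad N=KI+W^{-1}A,$$
$$h_a=R^{-\chi(a)},\quad\tilde b_a=b_a+\tfrac12Rh_aW_a.$$
On the box $s\in[0,1]^n$, $w\in[-2K,2K]^n$, $y\in[-1,1]^n$ define
$$G(s,w,y)=\tilde b^Ts-\tfrac{K+1}2s^TWs+s^TWw-\tfrac12(w-Ny)^TW(w-Ny)-\tfrac12y^TWNy.\tag{3.2}$$
A coordinate $s_a$, $w_a$, or $y_a$ is *$\delta$-stationary* at a point if the derivative of $G$ is at most $\delta W_a$ in each of its two directions that does not leave the box.

**Lemma 3.2.** *Let $C\ge1$ and $R>16KC$. Suppose that, at some point of the box and for all $a$, the coordinate $s_a$ lies in $h_a\mathbb Z$ and is $Ch_a$-stationary, and $w_a,y_a$ are $CR^{-15}$-stationary. Then $s\in\{0,1\}^n$, and $s$ is a local maximum of $F$.*

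*Proof.* Put $\delta=CR^{-15}$. Since $WN$ is symmetric,
$$W^{-1}\nabla_wG=s+Ny-w,\qquad W^{-1}\nabla_yG=N(w-Ny-y).$$
The absolute row sums of $N$ are at most $3K/2$, so $s+Ny$ lies in the range of $w$. Therefore $\|w-Ny-s\|_\infty\le\delta$.

If $y\neq s$, choose $a$ with $|s_a-y_a|$ maximal and move $y_a$ towards $s_a$. By (G1), stationarity gives
$$\tfrac K2\|s-y\|_\infty-\tfrac{3K}2\delta\le\delta.$$
Hence $\|s-y\|_\infty\le4\delta$ and $\|w-Ns-s\|_\infty\le7K\delta$. Consequently $W_a^{-1}\partial G/\partial s_a$ differs by at most $7K\delta$ from
$$\psi_a=F_a(s)/W_a+\tfrac12Rh_a.$$

We proceed by downward induction on the color. Assume that all variables of color greater than $\chi(a)$ lie in $\{0,1\}$. Those of smaller color lie in $Rh_a\mathbb Z$. By (G1) and (G2), $F_a(s)/W_a\in Rh_a\mathbb Z$, and so
$$|\psi_a|\ge\tfrac12Rh_a>7K\delta+Ch_a.$$
Thus $s_a=1$ if $\psi_a>0$, and $s_a=0$ otherwise.

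At the end, every $F_a(s)/W_a$ is an integer, and $0<Rh_a/2<1$. So $\psi_a$ has the sign of $F_a(s)$ whenever the latter is nonzero. ∎

## 4. Networks in the plane

A *network* is a connected digraph $(V,E)$ with $V\subset\mathbb Q^2\setminus\{0\}$, in which every arc $e$ has

* a *port* $z_e\in\mathbb Q^2$, equidistant from the two ends of $e$;
* a positive integer *mesh* $\eta_e$ and bounds $f_e^-\le0<f_e^+$ in $\eta_e\mathbb Z$;
* a concave function $\gamma_e$ on $[f_e^-,f_e^+]$ that is affine, with rational slope, between consecutive multiples of $\eta_e$.

The vertices will become clusters, and flow will represent points exchanged near the ports. A circulation $f$ is *feasible* if it respects the bounds. Its value is
$$\Phi(f)=\sum_e\gamma_e(f_e)+\frac12\sum_v\|M_v(f)\|^2,\qquad M_v(f)=\sum_{e\text{ leaves }v}f_ez_e-\sum_{e\text{ enters }v}f_ez_e.$$
Write $\Phi'(f;g)$ for the one-sided derivative in direction $g$. A feasible integer circulation $f$ is an *equilibrium* if the following hold.

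* **(E1)** Every cycle of the underlying graph has an arc $e$ with $f_e\in\eta_e\mathbb Z$.
* **(E2)** $\Phi'(f;g)\le\sum_e|g_e|\,\|z_e\|^2$ for every circulation $g\in\{0,\pm1\}^E$ such that $f+g$ is feasible.

Our networks span exponentially different scales, with the distance from the origin serving as the local scale. For $P\ge2$, call a network *$P$-tame* if it has the following properties.

* **(T1)** $|V|$, $|E|$, and all $|f_e^\pm|$ are at most $P$. The norms of the ends and the port of an arc agree up to a factor $P$. The slopes of $\gamma_e$ have absolute value at most $P\|z_e\|^2$.
* **(T2)** If $z$ is a vertex and $v$ is another vertex, or if $z$ is the port of an arc and $v$ is a vertex not on that arc, then
$$\|z-v\|^2-\operatorname{dist}(z,V)^2\ge\max\{\|z\|,\|v\|\}^2/P.$$
* **(T3)** There is a spanning tree such that every circulation respecting the bounds outside the tree is feasible. The vertices of the tree path from $v$ to $v'$ have norm at most $P\max\{\|v\|,\|v'\|\}$.

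**Lemma 4.1.** *Given a $\Lambda$-graded function $F$ of $n$ variables, one can construct, in time polynomial in $n\Lambda$, a $P$-tame network with $P=(n\Lambda)^{O(1)}$ such that every equilibrium yields a local maximum of $F$ in polynomial time.*

*Proof.* In this proof, $\alpha\lesssim\beta$ means $\alpha\le(n\Lambda)^{O(1)}\beta$ with an absolute exponent. In particular, the factor does not depend on $R$. At the end, $R$ is chosen as a sufficiently large fixed power of $n\Lambda$. Put $S=R^{15}$.

List the variables $w_a,y_a$ by increasing level as $t_0,\dots,t_{2n-1}$, and let $n_0$ be their number per level. Set
$$B=9n_0,\qquad\mu=1+\Lambda^9,\qquad L_p=\Lambda^{\lfloor p/n_0\rfloor/2}\quad(p\ge0).$$
Thus $L_p^2=W_a$ if $t_p$ is $w_a$ or $y_a$. Write the last two terms of (3.2) as $\frac12t^THt$ with $H$ symmetric. Then $H_{p,p}<0$ and $|H_{p,q}|\lesssim L_p^2$. By (G2), $H_{p,q}=0$ for $|p-q|>B$.

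*The graph.* Define $\tau_{-1}=0$ and $\tau_{i+1}=\tau_i+2L_{\lfloor(i+1)/4\rfloor}$, and write $[i,j]$ for the grid point $(\tau_i,\tau_j)$.

*Wire $p$* is the boundary of the square with opposite corners $[4p,4p]$ and $[4p+4B+2,4p+4B+2]$. It is subdivided at the grid points and oriented clockwise. If $t_p=w_a$, we add *loop $a$*. This is the boundary of the grid cell whose lower right corner is the upper left corner of wire $p$, oriented counterclockwise.

A loop meets the rest of the graph in that corner only. Hence every circulation is constant on each loop. Wires $p<q$ meet if and only if $q\le p+B$. They then cross at $[4q,4p+4B+2]$ and at its mirror image in the diagonal. All remaining vertices have degree two, and no two vertices of degree four are adjacent.

Ports are the midpoints of the arcs, with one exception for each pair of crossing wires. The port of the arc leaving $[4q,4p+4B+2]$ to the east is shifted vertically by
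$$\zeta=\frac{\mu H_{p,q}}{2SL_{p+B}}.$$
For large $R$ we have $|\zeta|\le L_{p+B}/2$.

*The vertex terms.* At a vertex of degree two, $\|M_v(f)\|^2$ is a multiple of the square of the flow through it. Where loop $a$ meets wire $p$, with flows $f'$ and $f''$, we have $M_v(f)=(f'+f'')(L_p,L_{p+B})$. Hence
$$\tfrac12\|M_v(f)\|^2=\tfrac12\mu W_a(f'+f'')^2.\tag{4.1}$$

At the crossing $v=[4q,4p+4B+2]$, index the four flows by compass directions and put $\Delta_v(f)=f_{\rm E}-f_{\rm W}=f_{\rm S}-f_{\rm N}$. Here
$$M_v(f)=\big(L_q(f_{\rm W}+f_{\rm E}),\ L_{p+B}(f_{\rm S}+f_{\rm N})+\zeta f_{\rm E}\big).$$
With $D_v=\frac12(L_q^2+L_{p+B}^2)$, this gives
$$\begin{aligned}\tfrac12\|M_v(f)\|^2={}&L_q^2(f_{\rm W}^2+f_{\rm E}^2)+L_{p+B}^2(f_{\rm S}^2+f_{\rm N}^2)+\tfrac12\zeta^2f_{\rm E}^2\\&-D_v\Delta_v(f)^2+\frac{\mu H_{p,q}}S\,f_{\rm E}\,\frac{f_{\rm S}+f_{\rm N}}2.\end{aligned}\tag{4.2}$$
At the mirror crossing, the analogous formula holds without the terms involving $\zeta$ and $H_{p,q}$. Once the squares of single flows are cancelled, a crossing therefore penalizes flow that changes wires.

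Collect the squares of single flows from all vertices as $\sum_e\lambda_ef_e^2$. Then $0\le\lambda_e\lesssim L_p^2$ on wire $p$ and on its loop, if it has one.

*Bounds and arc functions.* Choose one *control arc* on each wire and each loop. Construct a spanning tree that avoids the control arcs by extending it successively to wires $0,1,2,\dots$ and their loops. This is possible because consecutive wires cross.

The control arc of a loop has range $[0,S]$. The control arc of wire $p$ has $S^2$ times the range of $t_p$. Other arcs outside the tree have bounds $\pm3KS^2$, and tree arcs have bounds $\pm3KS^2|E|$. The mesh is $1$ on wires and $Sh_a$ on loop $a$.

For each arc, start with the function $-\lambda_ef_e^2$. On the control arc of wire $p$, add $\mu H_{p,p}f_e^2/(2S)$. On the control arc of loop $a$, add
$$\mu S^3\Big(\tilde b_a\frac{f_e}S-\frac{K+1}2W_a\frac{f_e^2}{S^2}\Big).$$
The result is concave. Let $\gamma_e$ be its piecewise affine interpolation at the multiples of $\eta_e$.

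By (4.1) and (4.2), all feasible circulations satisfy
$$\Phi(f)=\mu S^3\tilde G(f)-\sum_{v\text{ crossing}}D_v\Delta_v(f)^2+\sum_e\varepsilon_e(f_e).\tag{4.3}$$
Here $\tilde G$ arises from the expanded polynomial $G$ as follows. The variable $s_a$ is replaced by the flow on loop $a$ divided by $S$. Each occurrence of $t_p$ is replaced by an average of one or two values $f_e/S^2$ on wire $p$.

The $\varepsilon_e$ are the interpolation errors. Interpolating a quadratic with leading coefficient $\lambda$ at mesh $\eta$ leaves an error with Lipschitz constant $|\lambda|\eta$. So these constants are $\lesssim L_p^2$ on wire $p$ and $\lesssim S^2h_aW_a$ on loop $a$.

*Tameness.* On wire $p$ and its loop, all norms and all adjacent grid spacings agree with $L_p$ up to factors $(n\Lambda)^{O(1)}$. This gives (T1) for a suitable $P=(n\Lambda R)^{O(1)}$.

For (T2), split the difference of squared distances into its two coordinates. Both parts are nonnegative. At least one is $\gtrsim\|z\|^2$, by the product structure of the grid and the bound on $\zeta$. If $\|v\|\ge4(\|z\|+\operatorname{dist}(z,V))$, the difference is also at least $\|v\|^2/2$. Otherwise $\|v\|\lesssim\|z\|$. This proves (T2).

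The flow on a tree arc is a signed sum of flows outside the tree. Moreover, the part of the tree on wires $0,\dots,p$ and their loops is connected. This gives (T3).

*Flow is almost constant on wires.* Let $f$ be an equilibrium. Let $Ss_a$ be its value on loop $a$, and let $S^2t_p$ be its value on the control arc of wire $p$. This defines a point of the box. For $e$ on wire $p$, put $r_e=f_e-S^2t_p$. We claim that
$$\|r\|_\infty\lesssim S.\tag{4.4}$$

Assume $r\ne0$. Split each crossing $v$ into two vertices, one on each wire, and join them by a new arc, called a rung. Then $r$ extends to an integer circulation with value $\pm\Delta_v(f)$ on the rung of $v$. Decompose it into cycles that agree with its signs, using at most as many cycles as there are arcs. One of them, $Z$, has weight $\gtrsim\|r\|_\infty$.

Let $V_Z$ be the set of crossings whose rungs lie on $Z$. Then $|\Delta_v(f)|\gtrsim\|r\|_\infty$ for $v\in V_Z$. Since $r$ vanishes on control arcs, $Z$ contains no complete wire. Hence every wire $p$ used by $Z$ has a crossing $v\in V_Z$, and $D_v\ge L_p^2$ there.

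Let $g$ be the unit flow against $Z$, with the rungs contracted again. It moves each affected $f_e$ towards $S^2t_p$, so $f+g$ is feasible. In direction $g$, the middle term of (4.3) has derivative
$$2\sum_{v\in V_Z}D_v|\Delta_v(f)|.$$
All wire flows are $\lesssim S^2$ in absolute value, and all loop flows lie in $[0,S]$. Thus each arc of $Z$ on wire $p$ contributes $\lesssim SL_p^2$, in absolute value, to the derivatives of the other terms and to the right-hand side of (E2). Therefore
$$\|r\|_\infty\sum_{v\in V_Z}D_v\lesssim S\sum_{v\in V_Z}D_v,$$
which is (4.4).

*Decoding.* By (4.4), each average substituted for $t_p$ in $\tilde G$ differs from $t_p$ by $\lesssim1/S$. For large $R$, it also follows that only control arcs can attain a bound.

The derivative of $\Phi$ along wire $p$, in either direction, is thus $\pm\mu S\,\partial G/\partial t_p$ up to an error $\lesssim L_p^2$. Along loop $a$ it is $\pm\mu S^2\,\partial G/\partial s_a$ up to an error $\lesssim S^2h_aW_a$; here we use $h_a\ge1/S$.

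By (E2), there is $C=(n\Lambda)^{O(1)}$, independent of $R$, such that each $t_p$ is $C/S$-stationary and each $s_a$ is $Ch_a$-stationary. By (E1), applied to the loops, $s_a\in h_a\mathbb Z$. For $R>16KC$, Lemma 3.2 completes the proof. ∎

## 5. From networks to weighted point sets

We use heavy points to hold the centers near the vertices, an idea familiar from the planar constructions in [14], [19]. Since our weights must be polynomially bounded, a single distant point could still move a center far on its local scale. Condition (T3) serves to exclude this.

**Lemma 5.1.** *There is an absolute constant $c$ with the following property. Given a $P$-tame network and an integer $\kappa\ge P^c$, one can construct in polynomial time rational points in the plane, with positive integer weights of sum $k\kappa$, where $k=|V|$, such that every stable acyclic plan yields an equilibrium in polynomial time.*

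*Proof.* Now $\lesssim$ hides factors $P^{O(1)}$ that do not depend on $\kappa$. For $v\in V$ set
$$\rho_v=\sum_{e\text{ enters }v}f_e^+-\sum_{e\text{ leaves }v}f_e^-,\qquad o_v=\sum_{e\text{ enters }v}f_e^+(z_e-v)-\sum_{e\text{ leaves }v}f_e^-(z_e-v).$$
Place an *anchor* of weight $\kappa-\rho_v$ at $v$. For each arc $e=(v,v')$ and each mesh interval $j$ of $\gamma_e$, with slope $\beta_j$, place a *light point* of weight $\eta_e$ at
$$x_j=z_e+\frac{\beta_j-(o_v-o_{v'})^Tz_e}{\kappa}\cdot\frac{v-v'}{\|v-v'\|^2}.\tag{5.1}$$
By (T1) and (T2), $\|x_j-z_e\|\lesssim\|z_e\|/\kappa$. The light points have total weight $\rho=\sum_v\rho_v\lesssim1$, so the total weight is $k\kappa$.

Let $\Xi$ be a stable acyclic plan.

*Each cluster belongs to one anchor.* Delete an edge $(i,j)$ from the support forest and consider the component containing the point $j$. Then $\xi_{i,j}$ is the weight of the points in this component minus $\kappa$ times its number of clusters. So $\xi_{i,j}$ is within $\rho$ of a multiple of $\kappa$, and hence it is at most $\rho$ or at least $\kappa-\rho$.

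As $\kappa>(k+1)\rho$, every anchor gives at least $\kappa-\rho$ to some cluster, and different anchors give it to different clusters. We index the clusters by $V$ accordingly.

*Points stay with their own vertices.* Call a pair $(v,j)$ *regular* if $j$ is the anchor at $v$ or a light point of an arc incident with $v$. Let $\bar x_j$ be the position of $j$ if it is an anchor, and the port of its arc otherwise. For $e=(v,v')$ put
$$f_e=f_e^-+\sum_{j\text{ light point of }e}\xi_{v,j}.\tag{5.2}$$
For an assignment using only regular pairs, the weight of cluster $v$ equals $\kappa$ plus the net outflow of $f$ at $v$.

Suppose that $\Xi$ uses irregular pairs. Let $r$ be the largest value of $\max\{\|v\|,\|\bar x_j\|\}$ among them. Return each irregularly assigned amount to the vertex of its anchor, or to the head of its arc. This leaves (5.2) unchanged. Then restore flow conservation along the tree paths between the vertices involved in these returns.

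By (T3), the resulting circulation is feasible. Reassigning light points on the changed tree arcs therefore gives a plan $\Xi'$ that uses only regular pairs.

The plans $\Xi$ and $\Xi'$ differ only in pairs with $\|v\|,\|\bar x_j\|\lesssim r$. In both plans each cluster contains at least $\kappa-\rho$ of its anchor, so $\sum_{v,j}|\xi_{v,j}-\xi'_{v,j}|\le2k\rho$.

If $\|v\|\lesssim r$, then all points of cluster $v$ in $\Xi$ have norm $\lesssim r$. For regular pairs this follows from (T1), and for the others from the choice of $r$. Thus $\|c_v-v\|\lesssim r/\kappa$. It follows that $\sum_{v,j}(\xi_{v,j}-\xi'_{v,j})\|x_j-c_v\|^2$ differs by $\lesssim r^2/\kappa$ from
$$\sum_{v,j}(\xi_{v,j}-\xi'_{v,j})\|\bar x_j-v\|^2=\sum_{v,j}\xi_{v,j}\big(\|\bar x_j-v\|^2-\operatorname{dist}(\bar x_j,V)^2\big).$$
By (T2) and integrality, the right-hand side is at least $r^2/P$. For large $c$ this contradicts stability. Hence $\Xi$ uses only regular pairs, and $f$ is a feasible integer circulation.

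*The circulation is an equilibrium.* If $f_e\notin\eta_e\mathbb Z$, some light point of $e$ is shared by both ends of $e$. Since $\Xi$ is acyclic, (E1) follows.

The tail of $e$ holds weight $f_e-f_e^-$ of its light points, and the head holds $f_e^+-f_e$. Therefore
$$\|\kappa(c_v-v)-o_v-M_v(f)\|\lesssim\|v\|/\kappa.$$
For a light point $j$ of $e=(v,v')$, equation (5.1) and $\|z_e-v\|=\|z_e-v'\|$ now give
$$\kappa(c_v-c_{v'})^Tx_j=\frac\kappa2\big(\|v\|^2-\|v'\|^2\big)+\beta_j+\big(M_v(f)-M_{v'}(f)\big)^Tz_e+\theta_j,\tag{5.3}$$
where $|\theta_j|\lesssim\|z_e\|^2/\kappa$. For large $c$ we have $|\theta_j|\le\|z_e\|^2$.

Let $g$ be as in (E2). If $g_e=1$, the light points of $e$ whose slope is at least the right derivative of $\gamma_e$ at $f_e$ have total weight greater than $f_e-f_e^-$. So we can move one unit of such a point from the head to the tail. If $g_e=-1$, we can likewise move, from the tail to the head, one unit of a point whose slope is at most the left derivative. In both cases $g_e\beta_j\ge\gamma_e'(f_e;g_e)$.

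Since $g$ is a circulation, these moves produce a plan. Multiply (5.3) by $g_e$ and sum over the arcs. The left-hand side is nonpositive by (2.2). On the right, the first terms cancel, and the next two sum to at least $\Phi'(f;g)$. This proves (E2). ∎

## 6. Unit weights and proofs of the main results

Replacing a weighted point by nearby points of weight one could create stable equipartitions whose plans contain cycles. A perturbation and a parity condition prevent this.

**Lemma 6.1.** *Let $x_1,\dots,x_m\in\mathbb Q^2$ have positive integer weights of sum $k\kappa$, with $\kappa$ odd. In time polynomial in $k\kappa$ and the input size, one can construct $k\kappa$ different points of $\mathbb Z^2$ such that every stable equipartition into $k$ clusters yields a stable acyclic plan for the weighted points.*

*Proof.* Stability is invariant under scaling. So we may assume that the $x_j$ are integral, and it suffices to construct rational points. Let $\Theta\ge2$ be an integer bounding $k\kappa$ and the absolute values of all coordinates. Let $\epsilon=\Theta^{-c'}$ for a sufficiently large absolute integer constant $c'$, and set
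$$e_j=4m^3+3mj^2+j,\qquad\tilde x_j=x_j+(\epsilon^{e_j},0),\qquad\eta=\epsilon^{2e_m+1}.$$
The sum $e_j+e_l$ determines $j+l$ and $j^2+l^2$, and hence $\{j,l\}$. It also exceeds every single exponent.

Take $\omega_j$ copies of $\tilde x_j$, number all copies $p=1,\dots,k\kappa$, and translate copy $p$ by $(2^{-p}\eta,0)$. The resulting points are different.

Given a stable equipartition, let $\xi_{i,j}$ count the copies of $\tilde x_j$ in cluster $i$. For a $k\times m$ matrix $Z$ put
$$\Psi(Z)=\sum_{j,l}(\Xi^TZ)_{j,l}\,\tilde x_j^T\tilde x_l.$$
Every plan $\Xi'$ comes from some equipartition. So (2.2) gives $\Psi(\Xi'-\Xi)\le\Theta^{O(1)}\eta<\epsilon^{2e_m}$. The left-hand side is an integer multiple of $\epsilon^{2e_m}$, and thus
$$\Psi(\Xi'-\Xi)\le0.\tag{6.1}$$
Replacing the $\tilde x_j$ by the $x_j$ changes this value by less than $1$ and makes it an integer. Hence $\Xi$ is stable for the original points.

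Suppose that the support of $\Xi$ contains a cycle. Take a shortest one, $i_1,j_1,\dots,i_r,j_r$, with indices read modulo $r$. Let $Z$ have the entry $1$ at each $(i_t,j_t)$, the entry $-1$ at each $(i_{t+1},j_t)$, and zeros elsewhere. Both $\Xi\pm Z$ are plans, so $\Psi(Z)=0$ by (6.1).

As a polynomial in $\epsilon$, $\Psi(Z)$ has integer coefficients whose absolute values sum to at most $\Theta^{O(1)}<1/\epsilon$. It therefore vanishes identically. The coefficients of the powers $\epsilon^{e_j+e_l}$ show that
$$\Xi^TZ+Z^T\Xi=0.\tag{6.2}$$

Let $r=2$. Then $\Xi^TZ$ has rank at most one and is skew-symmetric, so it is zero. Thus the rows $i_1,i_2$ of $\Xi$ are equal. Since the numbers $2^{-p}$ have different subset sums, the centers of these two clusters differ by a nonzero horizontal vector. Stability under swaps forces the two clusters to be weakly separated by a vertical line. But both contain copies of $\tilde x_{j_1}$ and of $\tilde x_{j_2}$, whose first coordinates differ by more than $\eta$. This is impossible.

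Let $r\ge3$. For a point $j$ outside the cycle, the entry $(j,j_1)$ of (6.2) gives $\xi_{i_1,j}=\xi_{i_2,j}$. Both are zero, as otherwise there would be a shorter cycle. The cycle has no chords, so row $i_2$ is supported on $j_1,j_2$, and the entry $(j_1,j_2)$ of (6.2) reads $\xi_{i_2,j_1}=\xi_{i_2,j_2}$. Hence $\kappa$ is even, a contradiction. ∎

*Proof of Theorem 2.1.* Starting from Local Max-Cut, apply Lemmas 3.1, 4.1, 5.1, and 6.1 in turn. Choose $\kappa$ odd, polynomially bounded, and at least $\max\{P^c,k^{1/\epsilon}\}$, where $\epsilon$ is the constant in the theorem. This reduces Local Max-Cut to task (a) in the plane, and hence in every $\mathbb R^d$ with $d\ge2$. So all three tasks are PLS-hard.

It remains to reduce (c) to a problem in PLS. We use equipartitions as solutions and the integer $\sum_i\|\kappa c_i\|^2$ as objective. Give the arc $(i,l)$ of the complete digraph on the clusters the weight
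$$a_{i,l}=\max_{x\in C_i}(c_l-c_i)^Tx.$$
A cycle of maximum mean weight can be found in polynomial time [12].

If its weight is nonnegative, move the maximizing points along it. The objective increases by $2\kappa$ times the weight of the cycle, plus the sum of the squared distances between consecutive moved points. This increase is positive, and we take the result as the neighbor.

Otherwise all cycles are negative, and the equipartition has no neighbor. The centers are then different, since equal centers give a cycle of weight zero. Moreover, there are potentials $\pi_i$ with $a_{i,l}<\pi_l-\pi_i$ for all $i\ne l$. With $\sigma_i=\|c_i\|^2-2\pi_i$, all inequalities (2.1) are strict. Thus every local optimum solves (c). ∎

*Proof of Corollary 2.2.* A solution of (c) gives a local maximizer by the result of [6] quoted in section 2.1. Conversely, a local maximizer of the strictly convex function $\varphi$ is a vertex of $Q$. Its preimage is a face of the integral transportation polytope, so linear programming yields an equipartition with these centers. The first-order condition for a local maximum is (2.2). Hence this equipartition solves (a). ∎

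*Proof of Proposition 2.3.* On the line, take consecutive blocks of $\kappa$ points. Their centers increase, so the $\sigma_i$ can be chosen successively to place the cell boundaries in the gaps between the blocks.

For fixed $d$ and $k$, a convex function of the cluster sums can be maximized globally over all equipartitions in polynomial time [10]. A global maximizer of $\sum_i\|\kappa c_i\|^2$ is a local optimum of the search described above, and so it solves (c).

For unary coordinates, the objective of that search is a polynomially bounded nonnegative integer. The search therefore ends after polynomially many steps. ∎

## 7. Final remarks

Theorem 2.1 concerns the task itself, not a particular iteration. Unless all problems in PLS can be solved in polynomial time, no initialization, pivot rule, or different algorithm produces balanced centroidal power diagrams in polynomial time for all planar inputs. The hard instances have polynomial size of high degree and exponentially large coordinates, so they do not conflict with the fast convergence observed in practice.

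Our proof uses exact cluster sizes, and these grow with the input. It does not settle the problem for clusters of bounded size, for a fixed positive tolerance in the sizes, or for $k$-means without size constraints.
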